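# Helly Numbers for Zero Duality Gap in Abstract Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In abstract convexity, the problem of minimizing $f_1+\dots+f_m$ has zero duality gap under every abstract linear perturbation exactly when the conjugate of the sum is the infimal convolution of the conjugates. We ask how many of the functions must be examined at a time in order to guarantee this property. For coercive functions, we determine this *Helly number* for every finite-dimensional space of abstract linear functions with closed joint range. It is the largest number of suitably independent positive cubature formulas for one functional. For polynomials in $n$ variables it is at most $2^n$, whatever the degree. For a fixed degree $2t$ it has order $n^t$, the square root of the dimension of the space, and we compute it exactly for the usual spaces of quadratic functions. For conventional convex functions on $\mathbb R^d$ no coercivity is needed: the sharp numbers are $d$ for zero duality gap, and $d+1$ for dual attainment and for the subdifferential sum rule.

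**AMS classification:** 52A01; 52A35; 49N15; 65D32; 90C26

## 1. Introduction

*Abstract convexity* [1] builds a duality theory on a space $\mathcal L$ of real functions on a set $X$, whose members take over the role of linear functionals. With the problem
$$\inf_{x\in X}\ \sum_{i=1}^m f_i(x)\tag{P}$$
it associates the dual problem
$$\sup\Big\{-\sum_{i=1}^m f_i^*(l_i):\ l_1,\dots,l_m\in\mathcal L,\ l_1+\dots+l_m=0\Big\}.\tag{D}$$
Nonlinear multipliers, such as polynomials, can reduce the gap left by linear ones; see [2] for computational uses. The gap vanishes for every perturbation of the objective by a member of $\mathcal L$ exactly when
$$\Big(\sum_{i=1}^m f_i\Big)^*=f_1^*\,\square\cdots\square\, f_m^*.\tag{1}$$
We then call the family $f_1,\dots,f_m$ *tight*.

Borwein, Burachik and Yao [3] characterized (1) for convex functions by inclusions between $\varepsilon$-subdifferentials. Bui, Burachik, Kruger and Yost [4] obtained such characterizations for arbitrary $\mathcal L$, and connected them with an additivity property of the epigraphs of the conjugates. Related criteria appear in [5–7]. The conditions in [3, 4] involve all $m$ functions together, which suggests the following question.

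> *Is there a number $h$, depending on $\mathcal L$ but not on $m$, such that a family is tight whenever all its subfamilies with at most $h$ members are tight? What is the least such $h$?*

We answer it for coercive abstract convex functions and finite-dimensional $\mathcal L$ with closed joint range (Theorem 3.2). The least $h$ never exceeds $\dim\mathcal L$ and is often much smaller. On $X=\mathbb R^n$ we find the following values.

| Space $\mathcal L$ | Least $h$ |
|---|---|
| $a\lVert x\rVert^2+\langle b,x\rangle$ | $n+1$ |
| quadratic forms, $n\ge2$ | $\max\{3,\lfloor n/2\rfloor+1\}$ |
| polynomials of degree at most $2$ | $\lfloor (n+3)/2\rfloor$ |
| polynomials of degree at most $2t$, $t$ fixed | $\Theta(n^t)$ |
| polynomials of degree at most $k$, $k\ge2$ | $2$ if $n=1$; at most $2^n-1$ if $n\ge2$ |

The first space is an example in [4, Section 4.1], and the second is proposed for study in the open questions of [4]. The last line says, for instance, that triples suffice in two variables for multipliers of every degree.

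The closest earlier work known to us concerns finite $X$. When $X$ is the vertex set of a polytope and $\mathcal L$ consists of the affine functions, tight families of real functions are the *coherent decompositions* studied by Herrmann and Joswig [8]. For the special summands called splits, coherence is a condition on pairs in a polygon [8, Example 32]. For finite metrics it is a condition on triples of splits, by Bandelt and Dress [9]. Our theorem allows arbitrary summands and infinite $X$. Its sharpness construction generalizes the coordinate splits of the cross-polytope [8, Example 33].

In convex analysis, Li, Ng and Pong [10] pass from finite to infinite systems of sets under additional hypotheses, and Basu et al. [11] use Helly numbers to bound the size of optimality certificates. We are not aware of an earlier treatment of our question even for conventional convex functions.

Section 2 gives a geometric criterion for tightness, and Section 3 proves the formula for the Helly number. Section 4 treats conventional convex functions. Section 5 is devoted to polynomials, with one counting argument deferred to the Appendix. Some open questions are collected in Section 6.

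## 2. Preliminaries on Abstract Convexity

Throughout, $X$ is a nonempty set and $\mathcal L$ is a vector space of functions $X\to\mathbb R$ of finite dimension $d\ge1$. We put $\mathcal H:=\{l+c:l\in\mathcal L,\ c\in\mathbb R\}$, $\mathbb R_{+\infty}:=\mathbb R\cup\{+\infty\}$ and $[m]:=\{1,\dots,m\}$.

A *family* is a finite family of functions $X\to\mathbb R_{+\infty}$ whose domains have a common point. For nonempty $I\subset[m]$ we write $f_I:=\sum_{i\in I}f_i$. A function $g$ on $\mathbb R^d$ is *superlinear* if $g(p)/\|p\|\to+\infty$ as $\|p\|\to\infty$.

### 2.1. Tight Families

**Definition 2.1.** Let $f:X\to\mathbb R_{+\infty}$.

(i) The *conjugate* of $f$ is $f^*(l):=\sup_X(l-f)$, $l\in\mathcal L$. Its *support set* is $\operatorname{supp}f:=\{a\in\mathcal H:a\le f\}$.

(ii) The function $f$ is *$\mathcal H$-convex* if it is the pointwise supremum of $\operatorname{supp}f$.

(iii) A family $(f_i)_{i\in I}$ is *tight* if, for every $l\in\mathcal L$, the value $f_I^*(l)$ equals
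$$\big(\square_{i\in I}f_i^*\big)(l):=\inf\Big\{\sum_{i\in I}f_i^*(l_i):\ l_i\in\mathcal L,\ \sum_{i\in I}l_i=l\Big\}.$$
It is *exactly tight* if, in addition, this infimum is attained whenever it is finite.

*Remark 1.* One always has $f_I^*\le\square_{i\in I}f_i^*$, and $l-r\in\operatorname{supp}f$ if and only if $f^*(l)\le r$. Hence tightness means that
$$\operatorname{supp}f_I-\varepsilon\subset\sum_{i\in I}\operatorname{supp}f_i\tag{2}$$
for all $\varepsilon>0$. Exact tightness means that (2) holds with $\varepsilon=0$.

We use two facts from conventional convex analysis.

**Lemma 2.2.**

(i) [12, Theorem 16.4] *Proper convex functions $g_1,\dots,g_m$ on $\mathbb R^d$ satisfy $(g_1\square\cdots\square g_m)^*=\sum_i g_i^*$. If the relative interiors of their domains have a common point, they are exactly tight with respect to the linear functions.*

(ii) [13, Lemma X.1.5.3] *If $g:\mathbb R^d\to\mathbb R_{+\infty}$ is proper, lower semicontinuous and superlinear, then $\operatorname{conv}\operatorname{epi}g$ is closed.*

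### 2.2. Coercive Functions and Their Convex Hulls

Let $\Phi:X\to\mathbb R^d$ have a basis of $\mathcal L$ as its coordinates. We call $S:=\Phi(X)$ the *joint range*, and identify $y\in\mathbb R^d$ with $\langle y,\Phi\rangle\in\mathcal L$.

An $\mathcal H$-convex function $f$ is constant on the fibres of $\Phi$. It therefore has a lift $\tilde f:\mathbb R^d\to\mathbb R_{+\infty}$ with $\tilde f\circ\Phi=f$ and $\tilde f=+\infty$ outside $S$; cf. [2, Section 4]. The conventional conjugate of $\tilde f$ is $f^*$. We denote the closed convex hull of $\tilde f$ by $\hat f$. Every member of $\operatorname{supp}f$ comes from an affine minorant of $\tilde f$, so $\hat f=\tilde f$ on $S$.

**Definition 2.3.**

(i) An $\mathcal H$-convex function $f$ is *coercive* if $\Phi(\{x:f(x)\le a(x)\})$ is compact for every $a\in\mathcal H$.

(ii) Let $F$ be convex on $\mathbb R^d$ and $p\in\operatorname{dom}F$. Then $V_F(p)$ is the set of all $v$ such that $F$ is finite and affine on $[p-\tau v,p+\tau v]$ for some $\tau>0$. We call $p$ a *vertex* of $F$ if $V_F(p)=\{0\}$.

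If $X$ is compact and the members of $\mathcal L$ are continuous, every $\mathcal H$-convex function is coercive.

**Proposition 2.4.** *Let $F$ and $G$ be lower semicontinuous, convex and superlinear on $\mathbb R^d$, and let $p\in\operatorname{dom}F$.*

(i) *$V_F(p)$ is a linear subspace. The point $p$ is a vertex of $F$ if and only if $(p,F(p))$ is an extreme point of $\operatorname{epi}F$.*

(ii) *There are affinely independent vertices $p_j$ of $F$ and positive weights $\lambda_j$ with sum $1$ such that $p=\sum\lambda_jp_j$, $F(p)=\sum\lambda_jF(p_j)$, and $p_j-p\in V_F(p)$ for all $j$.*

(iii) *If also $p\in\operatorname{dom}G$, then $V_{F+G}(p)=V_F(p)\cap V_G(p)$.*

*Proof.* (i) Let $E$ be the face of $\operatorname{epi}F$ having $(p,F(p))$ in its relative interior. It is closed, and it is the union of the segments in $\operatorname{epi}F$ having this point in their relative interiors [12, Section 18]. By convexity, each such segment lies in the graph of $F$. Thus $E$ is the graph of $F$ over a convex set $E'$ on which $F$ is affine, and $V_F(p)=\operatorname{span}(E'-p)$.

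(ii) Since $F$ is superlinear and is affine on $E'$, the face $E$ is compact. By the theorems of Minkowski and Carathéodory, $(p,F(p))$ is a convex combination, with positive weights, of affinely independent extreme points of $E$. These are extreme in $\operatorname{epi}F$, and their projections are the required vertices.

(iii) A sum of two convex functions is finite and affine on a segment if and only if both summands are. ∎

**Proposition 2.5.** *Let $(f_i)_{i\in I}$ be a family of coercive $\mathcal H$-convex functions. Put $F_I:=\sum_{i\in I}\hat f_i$, and let $G_I$ be the closed convex hull of $\tilde f_I=\sum_{i\in I}\tilde f_i$. Then*
$$\square_{i\in I}f_i^*=F_I^*,\qquad f_I^*=G_I^*,\tag{3}$$
*and the following properties are equivalent:*

(i) *the family is tight;*

(ii) *$F_I=G_I$;*

(iii) *every vertex of $F_I$ belongs to $S$.*

*Proof.* All sublevel sets of $\tilde f_i-\langle y,\cdot\rangle$ are compact, so $\tilde f_i$ is lower semicontinuous and $f_i^*$ is finite everywhere. Fenchel's inequality at the points $\pm Re_j$ gives $\hat f_i(p)\ge R\|p\|_\infty-c_R$ for every $R>0$ and some constant $c_R$. Consequently, the functions
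$$F_I\le G_I\le\tilde f_I$$
are superlinear. They coincide on $S$.

The infimal convolution in (3) is convex and finite, hence continuous. Its conjugate is $F_I$ by Lemma 2.2(i), which gives the first equality in (3). The second follows from the definition of $G_I$. The equivalence (i) ⇔ (ii) follows from (3).

(ii) ⇒ (iii). By Lemma 2.2(ii), $\operatorname{epi}F_I=\operatorname{conv}\operatorname{epi}\tilde f_I$. The extreme points of this set lie in $\operatorname{epi}\tilde f_I\subset S\times\mathbb R$.

(iii) ⇒ (ii). For $p\in\operatorname{dom}F_I$, Proposition 2.4(ii) gives
$$G_I(p)\le\sum\lambda_jG_I(p_j)=\sum\lambda_jF_I(p_j)=F_I(p).\qquad∎$$

*Remark 2.* The closure of $\sum_{i\in I}\operatorname{epi}f_i^*$ is the epigraph of the continuous function $\square_{i\in I}f_i^*$. For coercive families, tightness is therefore equivalent to the additivity property $\operatorname{cl}\sum_{i\in I}\operatorname{epi}f_i^*=\operatorname{epi}f_I^*$ of [4, Section 4.2].

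## 3. A Helly Theorem for Zero Duality Gap

The following configurations account for all minimal failures of tightness. We write $\mu(l)$ for $\int l\,d\mu$, and $\mathcal H|_Z$ for the space of restrictions to a set $Z$.

**Definition 3.1.** Let $\mu_1,\dots,\mu_m$ $(m\ge2)$ be probability measures on $X$ with finite supports $Z_1,\dots,Z_m$, and put $Z:=\bigcup_iZ_i$. The measures form a *cross of order $m$* if

(i) they define the same functional on $\mathcal L$;

(ii) this functional is not evaluation at a point of $X$;

(iii) $\dim\mathcal H|_Z=1+\sum_{i=1}^m(|Z_i|-1)$.

We denote the largest order of a cross by $\kappa(\mathcal L)$, and put $\kappa(\mathcal L):=1$ if there is no cross.

*Remark 3.* Assume (i). The point $p:=\mu_i(\Phi)$ lies in the relative interior of every $\Delta_i:=\operatorname{conv}\Phi(Z_i)$. With $U_i:=\operatorname{span}(\Delta_i-p)$, we have
$$\dim\mathcal H|_Z=1+\dim(U_1+\dots+U_m)\le1+\sum_{i=1}^m(|Z_i|-1).\tag{4}$$
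So only the inequality "$\ge$" needs checking in (iii).

Moreover, a cross amounts to a point $p\notin S$ together with $m$ simplices that have their vertices in $S$, contain $p$ in their relative interiors, and have direction spaces forming a direct sum. In particular, the sets $Z_i$ are disjoint and have at least two points each, and $\kappa(\mathcal L)\le d$. Any two or more measures of a cross again form a cross.

**Theorem 3.2.**

(i) *A family of coercive $\mathcal H$-convex functions is tight if all its subfamilies with at most $\kappa(\mathcal L)$ members are tight.*

(ii) *Suppose that $S$ is closed and $2\le m\le\kappa(\mathcal L)$. Then there is a family of $m$ coercive $\mathcal H$-convex functions all of whose proper subfamilies are tight, but for which the gap between* (P) *and* (D) *is positive.*

*Proof.* (i) Suppose that the family is not tight, and let $f_1,\dots,f_m$ be a minimal subfamily that is not tight. Then $m>\kappa(\mathcal L)\ge1$. We obtain a contradiction by constructing a cross of order $m$.

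By Proposition 2.5, $F_{[m]}$ has a vertex $p\notin S$. Put
$$V_i:=V_{\hat f_i}(p),\qquad W_i:=\bigcap_{j\ne i}V_j.$$
By Proposition 2.4(iii), $\bigcap_iV_i=\{0\}$ and $W_i=V_{F_{[m]\setminus\{i\}}}(p)$.

The sum of the spaces $W_i$ is direct. Indeed, if $\sum_iw_i=0$ with $w_i\in W_i$, then $w_i=-\sum_{j\ne i}w_j\in V_i$. So $w_i$ belongs to all the $V_j$ and vanishes.

For each $i$, the subfamily omitting $f_i$ is tight, so all vertices of $F_{[m]\setminus\{i\}}$ lie in $S$. Proposition 2.4(ii) supplies a simplex $\Delta_i\subset p+W_i$ with vertices in $S$ and with $p$ in its relative interior. By Remark 3, these simplices form a cross of order $m$.

(ii) Take a cross of order $m$, with the notation of Remark 3. Let $\gamma_i$ be the gauge of $\Delta_i-p$ in $U_i$. It is finite, positive outside $0$, and equal to $1$ at the vertices of $\Delta_i-p$. Since the sum of the $U_i$ is direct, we can define $g_i(p+u_1+\dots+u_m):=\gamma_i(u_i)$ on the compact convex set
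$$C:=\Big\{p+u_1+\dots+u_m:\ u_j\in U_j,\ \sum_j\gamma_j(u_j)\le1\Big\}.$$
Put $g_i:=+\infty$ outside $C$, and $f_i:=g_i\circ\Phi$. Each $g_i$ is convex and lower semicontinuous, so $f_i$ is $\mathcal H$-convex. It is finite on $Z$, and it is coercive because $S\cap C$ is compact.

We claim that $G_I=g_I$ for every nonempty proper subset $I\subset[m]$. Clearly $G_I\ge g_I$. To prove the opposite inequality, fix $j_0\notin I$ and a point $p'=p+\sum_ju_j\in C$. Put $\lambda_j:=\gamma_j(u_j)$ for $j\ne j_0$, and
$$\lambda_{j_0}:=1-\sum_{j\ne j_0}\lambda_j\ \ge\ \gamma_{j_0}(u_{j_0}).$$
Then $u_j\in\lambda_j(\Delta_j-p)$ for all $j$. Hence $p'$ is a convex combination of points of $\Phi(Z)$ that gives total weight $\lambda_j$ to $\Phi(Z_j)$. On $Z_j$, the function $f_I$ equals $1$ if $j\in I$ and $0$ otherwise. Thus $G_I(p')\le\sum_{j\in I}\lambda_j=g_I(p')$, proving the claim.

For singletons the claim gives $\hat f_i=g_i$. Therefore $F_I=G_I$ for every proper $I$, and all proper subfamilies are tight.

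By (3), the value of (D) is $\min g_{[m]}=g_{[m]}(p)=0$. The value of (P) is the minimum of $g_{[m]}$ on the compact set $S\cap C$. It is positive because $p\notin S$. ∎

*Remark 4.* For real-valued functions, the condition in (i) is also necessary. In that case all the $F_I$ and $G_I$ have domain $\operatorname{conv}S$. Since $G_{[m]}\ge G_I+F_{[m]\setminus I}$ for proper $I$, the equality $G_{[m]}=F_{[m]}$ forces $G_I=F_I$.

The next example shows that without coercivity there may be no Helly number at all, even when $d=3$ and $S$ is closed.

**Example 3.3.** Write a convex $m$-gon $Q\subset\mathbb R^2$ as the intersection of closed half-planes $Q_1,\dots,Q_m$. Let $\mathcal L$ consist of the linear functions on the closed set
$$X:=\{(u,z)\in\mathbb R^2\times\mathbb R:\ z=0\ \text{ or }\ |z|\operatorname{dist}(u,Q)\ge1\},$$
and let $f_i$ be the indicator function of $X\cap(Q_i\times\mathbb R)$.

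For proper $I$, the set $Q_I:=\bigcap_{i\in I}Q_i$ has a point outside $Q$. The closed convex hull of $\operatorname{dom}f_I$ then contains $Q_I\times\{0\}$ and a vertical line, so it equals $Q_I\times\mathbb R$. By Lemma 2.2(i), every proper subfamily is tight. However, $\operatorname{dom}f_{[m]}=Q\times\{0\}$. At $l(u,z)=z$, the left side of (1) is $0$ and the right side is $+\infty$.

A single $X$ can serve for all $m$. Take disjoint closed unit squares $B_m$ tending to infinity, place an $m$-gon in the interior of each, and let $X$ be the union of the parts of the corresponding sets lying over the $B_m$. The same argument applies with $Q_i\cap B_m$ in place of $Q_i$.

For some spaces, $\kappa$ can be read off directly from the definition.

**Example 3.4.**

(i) Let $\mathcal L=\{a\|x\|^2+\langle b,x\rangle\}$ on $\mathbb R^n$, so that $S$ is a paraboloid in $\mathbb R^{n+1}$. Every nonvertical line through a point above $S$ meets $S$ on both sides of that point. Taking $n+1$ independent lines gives $\kappa(\mathcal L)=n+1$.

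(ii) Let $X=X_1\times\dots\times X_n$ be finite, with $|X_j|\ge2$ and $n\ge2$, and let $\mathcal L=\{\sum_ju_j(x_j)\}$. The measures of a cross have the same marginals. If the largest support of a marginal has $s$ points, then $s\ge2$, $|Z_i|\ge s$ and $\dim\mathcal H|_Z\le1+n(s-1)$. So the order is at most $n$. This is attained by $n$ independent main diagonals of a copy of $\{-1,1\}^n$, whence $\kappa(\mathcal L)=n$.

(iii) Let $X$ be the set of two-element subsets of $[n]$, $n\ge4$, and let $\mathcal L$ consist of the functions $\{i,j\}\mapsto u_i+u_j$. In a cross, all the $Z_i$ cover the same $s$ elements of $[n]$. Thus $|Z_i|\ge\max\{2,s/2\}$ and $\dim\mathcal H|_Z\le s$, so the order is at most $3$. The three perfect matchings on four elements give $\kappa(\mathcal L)=3$.

*Remark 5.* In (ii) and (iii), $\Phi$ identifies $X$ with the vertex set of a polytope, so every real function on $X$ is $\mathcal H$-convex. Part (ii) has a meaning in optimal transport with $n$ marginals. If every $n$ or fewer of finitely many cost functions have a common optimal plan for each choice of marginals, then so do all of them. Part (iii) extends the test on triples in [9] from splits to arbitrary summands.

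## 4. The Conventional Convex Case

In this section $X=\mathbb R^d$ and $\mathcal L$ is the space of linear functions. There are no crosses, so coercive families are always tight. The question now concerns noncoercive functions and dual attainment, and it needs a different argument.

**Theorem 4.1.** *Let $f_1,\dots,f_m$ be a family of lower semicontinuous convex functions on $\mathbb R^d$.*

(i) *If all subfamilies with at most $d$ members are tight, then the family is tight.*

(ii) *If all subfamilies with at most $d+1$ members are exactly tight, then the family is exactly tight.*

(iii) *Let $x\in\operatorname{dom}f_{[m]}$. If $\partial f_I(x)=\sum_{i\in I}\partial f_i(x)$ whenever $|I|\le d+1$, then this equality holds for $I=[m]$.*

The proof uses a variant of Radon's argument for Helly's theorem. The cones below need not be closed, and the dimension of a cone is that of its span.

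**Lemma 4.2.** *Let $K_1,\dots,K_m\subset\mathbb R^d$ be convex cones containing $0$, and put $K_I:=\bigcap_{i\in I}K_i$. If $K_{[m]}$ is a subspace, then every $j\in[m]$ belongs to a set $I$ such that $K_I$ is a subspace and*
$$|I|+\dim K_I\le d+1.\tag{5}$$

*Proof.* The set $\{j\}$ satisfies (5). Let $I\ni j$ be a maximal set satisfying (5), put $L:=K_I\cap(-K_I)$, and suppose that $K_I\ne L$. Since $K_{[m]}\subset L$, there is a minimal set $J\subset[m]\setminus I$ with $K_{I\cup J}\subset L$, and it is nonempty. For $k\in J$, choose $x_k\in K_{(I\cup J)\setminus\{k\}}\setminus L$.

We claim that the $x_k$ are linearly independent modulo $K_{I\cup J}-K_{I\cup J}$. Otherwise there is a relation
$$z:=y+\sum_{k\in J_+}c_kx_k=y'+\sum_{k\in J_-}c_kx_k,$$
where $y,y'\in K_{I\cup J}$, all $c_k$ are positive, $J_+\cap J_-=\emptyset$ and $J_+\ne\emptyset$. For each $k\in J$, one of the two expressions omits $x_k$, so $z\in K_k$. Hence $z\in K_{I\cup J}\subset L$, and $-z\in K_I$. For $k\in J_+$, the first expression now gives $-c_kx_k\in K_I$. This contradicts $x_k\notin L$.

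The claim yields $|J|\le\dim K_I-\dim K_{I\cup J}$. So $I\cup J$ satisfies (5), contrary to maximality. ∎

*Proof of Theorem 4.1.* Choose $v$ in the relative interior of $\operatorname{dom}f_{[m]}$. Put
$$K_i:=\mathbb R_+(\operatorname{dom}f_i-v),\qquad L_i:=K_i\cap(-K_i).$$
Then $K_I=\mathbb R_+(\operatorname{dom}f_I-v)$, so $K_{[m]}$ is a subspace. Let $I_j\ni j$ be the sets given by Lemma 4.2.

In the spirit of facial reduction [14], let $g_i$ equal $f_i$ on $v+L_i$ and $+\infty$ elsewhere. Then $f_i\le g_i$, and $v$ lies in the relative interior of every $\operatorname{dom}g_i$. If $K_I$ is a subspace, it is contained in $L_i$ for all $i\in I$, and so $g_I=f_I$. This applies to $I=[m]$ and to every $I_j$.

(ii) Let $a\in\operatorname{supp}f_{[m]}$. Lemma 2.2(i) gives $a=\sum_ia_i$ with affine $a_i\le g_i$. For $j=1,\dots,m$ in turn, perform the following step. Since
$$\sum_{i\in I_j}a_i\le g_{I_j}=f_{I_j},$$
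inclusion (2) with $\varepsilon=0$ allows us to replace the $a_i$, $i\in I_j$, by affine minorants of the corresponding $f_i$ with the same sum.

Each step preserves all inequalities $a_i\le g_i$, as well as every inequality $a_i\le f_i$ obtained earlier. After $m$ steps we have $a_i\le f_i$ for all $i$. Thus $a\in\sum_i\operatorname{supp}f_i$.

(i) Each subfamily indexed by $I=I_j$ is tight. For $|I|\le d$ this is the hypothesis. For $|I|=d+1$, inequality (5) gives $\operatorname{dom}f_I=\{v\}$, so $f_I^*$ is finite everywhere. By Lemma 2.2(i), it is the closure of $\square_{i\in I}f_i^*$. A convex function whose closure is finite everywhere equals that closure [12, Theorem 7.4], so this subfamily is tight too.

Now repeat the procedure in (ii), using (2) with an arbitrary $\varepsilon>0$ at each step. It gives $a-m\varepsilon\in\sum_i\operatorname{supp}f_i$.

(iii) Given $l\in\partial f_{[m]}(x)$, run the procedure with $a:=l-l(x)+f_{[m]}(x)$. Since $g_i(x)=f_i(x)$, every decomposition $a=\sum_ia_i$ with $a_i\le g_i$ has $a_i(x)=f_i(x)$ for all $i$. So the linear part of $\sum_{i\in I_j}a_i$ belongs to $\partial f_{I_j}(x)$, and the hypothesis provides the replacement. At the end, the linear part of each $a_i$ belongs to $\partial f_i(x)$. The reverse inclusion always holds. ∎

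The numbers in Theorem 4.1 cannot be lowered.

**Example 4.3.** Let $\iota_i$ be the indicator function of $\{x:x_i\le0\}$. In both families below, the domains in any proper subfamily have a common interior point. All proper subfamilies are therefore exactly tight, and they satisfy the sum rule.

(i) Take $\iota_1,\dots,\iota_d$ and the function $-\sqrt{x_1+\dots+x_d}$, extended by $+\infty$. The sum has domain $\{0\}$, but the last function has no subgradient at $0$. Both the sum rule and exact tightness fail for these $d+1$ functions.

(ii) For $d\ge2$ we adapt Duffin's classical example. Put $s:=x_1+\dots+x_{d-1}$. Take $\iota_1,\dots,\iota_{d-1}$ and the function $\exp(-\sqrt{sx_d})$ with domain $\{s\ge0,\ x_d\ge0\}$. The sum equals $1$ on its domain.

If a constant $c$ is a sum of affine minorants of these $d$ functions, then
$$c\le\sum_{i<d}\lambda_ix_i+\exp(-\sqrt{sx_d})\qquad(s,x_d\ge0)$$
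for some $\lambda_i\ge0$. Take $x_1=\dots=x_{d-1}=\delta$, let $x_d\to\infty$, and then let $\delta\downarrow0$. This gives $c\le0$, so the family is not tight.

## 5. Helly Numbers for Spaces of Polynomials

Let $X=\mathbb R^n$ and let $\mathcal P_k$ be the space of polynomials of degree at most $k$. For $k\ge2$, put $\kappa_{n,k}:=\kappa(\mathcal P_k)$.

The joint range is closed, being the graph of a polynomial map in a suitable basis. A lower semicontinuous function that is bounded below is a supremum of functions $c-R\|x-x_0\|^2$. Hence every proper lower semicontinuous $f$ with $f(x)/\|x\|^k\to+\infty$ is $\mathcal H$-convex and coercive. In particular, Theorem 3.2 applies to all lower semicontinuous functions with bounded domain.

Considering variances shows that condition (ii) of Definition 3.1 now just says that $|Z_1|\ge2$.

### 5.1. A Bound Independent of the Degree

Write $\nu(s):=\binom{n+s}{n}=\dim\mathcal P_s$.

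**Theorem 5.1.** *For all $n,t\ge1$,*
$$\kappa_{n,2t}\le\frac{\nu(2t)-1}{\nu(t)-1},\qquad \kappa_{n,2t+1}\le\frac{\nu(2t+1)}{\nu(t)}.\tag{6}$$
*Consequently, for every $k\ge2$, we have $\kappa_{1,k}\le2$, and $\kappa_{n,k}\le2^n-1$ if $n\ge2$.*

*Proof.* Consider a cross of order $m$ for $\mathcal P_k$. Put $t:=\lfloor k/2\rfloor$ and $H(s):=\dim\mathcal P_s|_Z$. Note that $H(t)\ge2$.

We begin with the classical lower bound on the number of nodes of a cubature formula [15]. If $\varphi\in\mathcal P_t$ vanishes on $Z_i$, then $\mu_j(\varphi^2)=\mu_i(\varphi^2)=0$ for all $j$, so $\varphi$ vanishes on $Z$. Therefore $\dim\mathcal P_t|_{Z_i}=H(t)$, and $|Z_i|\ge H(t)$. By Definition 3.1(iii),
$$H(k)-1\ge m\,(H(t)-1).\tag{7}$$

For odd $k$, at most one $Z_i$ has exactly $H(t)$ points. Suppose that both $Z_i$ and $Z_j$ do, so that $\mathcal P_t$ interpolates arbitrary data on either set. Choose $z\in Z_i$ and $\varphi\in\mathcal P_t$ equal to $1$ at $z$ and to $0$ on the rest of $Z_i$. There is a point $z'\in Z_j$ with $\varphi(z')\ne0$. Choose $\psi\in\mathcal P_t$ equal to $1$ at $z'$ and to $0$ on the rest of $Z_j$. As $z\ne z'$, some affine function $a$ has $a(z)=0$ and $a(z')=1$. Then $a\varphi\psi\in\mathcal P_k$ and $\mu_i(a\varphi\psi)=0\ne\mu_j(a\varphi\psi)$, a contradiction. Hence
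$$H(k)\ge m\,H(t)\qquad\text{for odd }k.\tag{8}$$

Next we bound the growth of $H$ by a standard double count. By Macaulay's theorem [16, Chapter 9, §3], there is a set $B\subset\mathbb Z_+^n$, closed under decreasing coordinates, such that $H(s)=b_0+\dots+b_s$. Here $b_s$ is the number of $\alpha\in B$ with $|\alpha|=s$, and $b_0=1$. Sending $(\alpha,j)$ with $\alpha_j>0$ to $(\alpha-e_j,j)$, we get
$$(s+1)b_{s+1}=\sum_{\alpha\in B,\,|\alpha|=s+1}\ \sum_j\alpha_j\ \le\sum_{\beta\in B,\,|\beta|=s}\ \sum_j(\beta_j+1)=(s+n)b_s.$$
Thus the ratios $b_s/\binom{n+s-1}{s}$ are nonincreasing. So are their weighted averages $H(s)/\nu(s)$ and $(H(s)-1)/(\nu(s)-1)$, for $s\ge1$. Together with (7) and (8), this proves (6).

Finally, $\nu(t)-1$ is a combination of $t,t^2,\dots,t^n$ with positive coefficients, and
$$\frac{\nu(2t+1)}{\nu(t)}=\prod_{j=1}^n\frac{2t+1+j}{t+j}.$$
Hence both fractions in (6) equal $2$ if $n=1$, and both are smaller than $2^n$ if $n\ge2$. ∎

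The bounds $2$ and $3$ in one and two variables are attained.

**Example 5.2.**

(i) Take a divided difference on $k+2$ points of $\mathbb R$. Its normalized positive and negative parts form a cross, so $\kappa_{1,k}=2$.

(ii) Consider the twelve vertices of a hexagram,
$$z_j:=\rho_j\Big(\cos\frac{j\pi}{6},\ \sin\frac{j\pi}{6}\Big),\qquad j=1,\dots,12,$$
where $\rho_j=2$ for odd $j$ and $\rho_j=2/\sqrt3$ for even $j$. For $i=1,2,3$, let $\mu_i$ give mass $1/(2\rho_j^2)$ to each $z_j$ with $j\equiv i\pmod3$. These probability measures are centrally symmetric and have identity covariance, so they agree on $\mathcal P_3$.

Each of the six lines of the hexagram contains four of the points. A cubic vanishing on $Z$ therefore vanishes on six lines, and is zero. Thus $\dim\mathcal P_3|_Z=10=1+3\cdot3$, and $\kappa_{2,3}=3$.

### 5.2. Quadratic Functions

**Lemma 5.3.** *Let $N\ge2$ and $m=\lfloor N/2\rfloor+1$. There are $m$ orthonormal bases of $\mathbb R^N$ whose vectors $u$ give matrices $uu^T$ spanning a space of dimension at least $1+m(N-1)$.*

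*Proof.* Put $r:=m-1$. The complete graph on $N$ vertices has $r$ edge-disjoint spanning trees $T_1,\dots,T_r$. For $N=2r$, label the vertices modulo $2r$. Let $T_i$ join $i$ to $i+1,\dots,i+r$, and join $i+r$ to $i+r+1,\dots,i+2r-1$. For $N=2r+1$, also join the extra vertex to $i$.

Let $A_i$ be a skew-symmetric matrix whose nonzero entries correspond exactly to the edges of $T_i$. For diagonal $D$, the $(a,b)$ entry of $A_iD-DA_i$ is $(A_i)_{ab}(D_{bb}-D_{aa})$. As $T_i$ is connected, these commutators form a space of dimension $N-1$, supported on the edges of $T_i$. These $r$ spaces and the diagonal matrices together span a space of dimension $N+r(N-1)=1+m(N-1)$.

Take the standard basis and the columns of the matrices $Q_i:=\exp(\varepsilon A_i)$. The span of the resulting matrices $uu^T$ contains every diagonal $D$ and every $(Q_iDQ_i^T-D)/\varepsilon$. The latter tends to $A_iD-DA_i$ as $\varepsilon\to0$. Since linear independence is an open condition, any small $\varepsilon>0$ will do. ∎

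**Theorem 5.4.**

(i) *For all $n\ge1$, $\kappa_{n,2}=\lfloor(n+3)/2\rfloor$.*

(ii) *For the space $\mathcal L$ of quadratic forms on $\mathbb R^n$, $n\ge2$, we have $\kappa(\mathcal L)=\max\{3,\lfloor n/2\rfloor+1\}$.*

*Proof.* (i) The upper bound is (6) with $t=1$. For the lower bound, apply Lemma 5.3 with $N=n+1$. After a common rotation, no basis vector $u$ has $u_N=0$. Write $u=u_N(z,1)$ with $z\in\mathbb R^n$, and give $z$ the mass $u_N^2$.

Each basis then yields a probability measure on $N$ points for which the mean of $(z,1)(z,1)^T$ is the identity matrix. These measures agree on $\mathcal P_2$, and $\dim\mathcal P_2|_Z$ is the dimension of the span of the matrices $uu^T$. By (4), they form a cross of order $\lfloor N/2\rfloor+1$.

(ii) Here $S$ is the closed set $\{xx^T:x\in\mathbb R^n\}$. For a cross of order $m$, let $r$ be the rank of the common matrix $M:=\mu_i(xx^T)$. Since $M\notin S$, we have $r\ge2$. Each $Z_i$ spans the range of $M$, so $|Z_i|\ge r$ and $\dim\mathcal H|_Z\le1+r(r+1)/2$. Hence
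$$m\le\frac{r(r+1)}{2(r-1)}=\frac r2+1+\frac1{r-1}.$$
This gives $m\le3$ for $r=2,3$, and $m\le\lfloor r/2\rfloor+1$ for $r\ge4$.

The uniform measures on the bases of Lemma 5.3, with $N=n$, form a cross of order $\lfloor n/2\rfloor+1$. To obtain order $3$, work in $\mathbb R^2\subset\mathbb R^n$ and choose three linearly independent indefinite symmetric $2\times2$ matrices. The lines through the identity in these directions leave the positive semidefinite cone on both sides, at points of $S$. The three chords form a cross. ∎

### 5.3. Growth with the Number of Variables

For every even degree, the first bound in (6) has the correct order of magnitude.

**Theorem 5.5.** *For fixed $t\ge1$ and $n\to\infty$,*
$$(1-o(1))\,\frac{n^t}{(2t)!}\ \le\ \kappa_{n,2t}\ \le\ (1+o(1))\,\frac{t!\,n^t}{(2t)!}.$$
*In particular, the bound $2^n-1$ in Theorem 5.1 cannot be replaced by a polynomial in $n$.*

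Our crosses consist of cosets of a finite subgroup of a torus. The subgroup is defined by odd power sums, as are Berlekamp's negacyclic codes [17, Chapter 9]. Kuperberg [18] used similar subgroups to construct individual small cubature formulas. To make many cosets independent, we need in addition that every nontrivial character of the subgroup has many extensions of low degree.

For a prime $q>2t$, put $r:=(q-1)/2$ and define
$$\sigma:\mathbb Z^r\to\mathbb F_q^t,\qquad\sigma(w):=\sum_{j=1}^rw_j\,(j,j^3,\dots,j^{2t-1}).$$
Let $\Omega:=\{w\in\mathbb Z^r:\|w\|_1\le2t\}$ and $\Omega_c:=\Omega\cap\sigma^{-1}(c)$. The next proposition is proved in the Appendix.

**Proposition 5.6.** *Fix $t\ge1$.*

(i) *$\Omega_0=\{0\}$.*

(ii) *As $q\to\infty$, we have $\min_{c\ne0}|\Omega_c|\ge(1-o(1))\,q^t/(2t)!$.*

*Proof of Theorem 5.5.* The upper bound follows from (6). For the lower bound, let $q$ be the largest prime not exceeding $n+1$. By the prime number theorem, $q/n\to1$. It suffices to construct, for large $n$, a cross of order $m:=\min_{c\ne0}|\Omega_c|$.

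Consider the torus
$$\mathbb T^r:=\{z\in\mathbb C^r:|z_1|=\dots=|z_r|=1\}\subset\mathbb R^{q-1}\subset\mathbb R^n.$$
The complexification of $\mathcal P_{2t}|_{\mathbb T^r}$ is spanned by the characters $z^w:=\prod_jz_j^{w_j}$ with $w\in\Omega$.

For each $c\ne0$, choose distinct $w^1,\dots,w^m\in\Omega_c$. As a function of $(\zeta_1,\dots,\zeta_m)\in(\mathbb T^r)^m$, the determinant $\det(\zeta_i^{w^s})_{i,s}$ is a signed sum of distinct characters. It is therefore a nonzero real-analytic function. Fix $\zeta_1,\dots,\zeta_m$ at which none of these finitely many determinants vanishes.

Let $\omega$ be a primitive $q$th root of unity. For $i\in[m]$ and $a\in\mathbb F_q^t$, let $z(i,a)\in\mathbb T^r$ have the coordinates $(\zeta_i)_j\,\omega^{\langle a,\sigma(e_j)\rangle}$. Then
$$z(i,a)^w=\zeta_i^w\,\omega^{\langle a,\sigma(w)\rangle}.\tag{9}$$
Let $\mu_i$ be the distribution of $z(i,a)$ for uniformly distributed $a$. By Proposition 5.6(i), $\mu_i(z^w)=0$ for every nonzero $w\in\Omega$. Hence the $\mu_i$ agree on $\mathcal P_{2t}$.

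Regard (9) as a function of $(i,a)$. By the choice of the $\zeta_i$, the functions with $w\in\Omega_c$, $c\ne0$, span the $m$-dimensional space of all functions $\xi_i\,\omega^{\langle a,c\rangle}$ with $\xi\in\mathbb C^m$. These spaces are mutually orthogonal, and orthogonal to the constants. Therefore
$$\dim\mathcal P_{2t}|_Z=1+m(q^t-1).$$
Since $|Z_i|\le q^t$, inequality (4) is an equality and $|Z_i|=q^t$ for all $i$. Thus $\mu_1,\dots,\mu_m$ form a cross. ∎

## Appendix: Proof of Proposition 5.6

For $x\in\mathbb F_q^{2t}$, put $s_k(x):=\sum_ix_i^k$, and define $w(x)\in\Omega$ by
$$w(x)_j:=|\{i:x_i=j\}|-|\{i:x_i=-j\}|,\qquad j=1,\dots,r.$$
Every member of $\Omega$ arises in this way, and $\sigma(w(x))=(s_1(x),s_3(x),\dots,s_{2t-1}(x))$. All implied constants below depend only on $t$.

**Assertion (i).** Suppose that $\sigma(w(x))=0$, and let $E_k$ be the elementary symmetric functions of $x$. Newton's identities read
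$$kE_k=\sum_{i=1}^k(-1)^{i-1}E_{k-i}\,s_i.$$
Since $q>2t$, induction gives $E_k=0$ for all odd $k<2t$. Thus $\prod_i(T-x_i)$ is an even polynomial. Its multiset of roots is invariant under negation, so $w(x)=0$.

**Two elementary counts.** If $w(x)=w$ and $\|w\|_1=\rho$, then, up to order, $x$ consists of $\rho$ prescribed entries, some pairs of opposite entries, and zeros. Hence
$$|\{x:w(x)=w\}|=O\big(q^{\lfloor t-\rho/2\rfloor}\big).\tag{10}$$
For $\rho=2t$, this number is at most $(2t)!$.

By (i), $\sigma$ is injective on the vectors of norm at most $t$. A vector of norm $\rho$ can be written as $w'+w''$ with $\|w'\|_1=\max\{\rho-t,0\}$ and $\|w''\|_1\le t$. Its image under $\sigma$, together with $w'$, determines $w''$. Hence
$$|\{w\in\Omega_c:\|w\|_1=\rho\}|=O\big(q^{\max\{\rho-t,0\}}\big).\tag{11}$$

**Assertion (ii).** We use the Lang–Weil estimate [19]. It states that an absolutely irreducible subvariety of $\mathbb P^{N}$ defined over $\mathbb F_q$, of dimension $t$ and degree at most $\delta$, has $q^t+O(q^{t-1/2})$ rational points, with a constant depending only on $N$ and $\delta$.

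Fix $c\ne0$. Let $Y\subset\mathbb P^{2t}$, with coordinates $(x_0:x_1:\dots:x_{2t})$, be defined by
$$s_{2j-1}(x_1,\dots,x_{2t})=c_j\,x_0^{2j-1},\qquad j=1,\dots,t.$$
It contains the rational point $P:=(0:1:2:\dots:t:-1:-2:\dots:-t)$. At $P$, the partial derivatives of these equations with respect to $x_1,\dots,x_t$ form the matrix $\big((2j-1)\,i^{2j-2}\big)_{i,j}$. Since $q>2t$, the numbers $1^2,\dots,t^2$ are distinct in $\mathbb F_q$ and the factors $2j-1$ are nonzero. This matrix is therefore invertible.

Thus $Y$ is smooth of dimension $t$ at $P$, and exactly one irreducible component of $Y$ over $\overline{\mathbb F}_q$ contains $P$. The Frobenius map permutes the components and fixes $P$, so this component is defined over $\mathbb F_q$. By Bézout's inequality, its degree is at most $1\cdot3\cdots(2t-1)$. Consequently, $Y$ has at least $q^t-O(q^{t-1/2})$ rational points.

By (i) and (10) with $\rho=0$, only $O(q^{t-1})$ of these projective points have $x_0=0$. So at least $q^t-O(q^{t-1/2})$ tuples $x\in\mathbb F_q^{2t}$ satisfy $w(x)\in\Omega_c$.

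As $c\ne0$, each of these tuples has $\rho:=\|w(x)\|_1\ge1$. For $1\le\rho\le2t-1$, the exponents in (10) and (11) add up to at most $t-1$. Thus all but $O(q^{t-1})$ of the tuples have $\rho=2t$. Each vector of that norm comes from at most $(2t)!$ tuples, so
$$|\Omega_c|\ge\frac{q^t-O(q^{t-1/2})}{(2t)!}$$
uniformly in $c\ne0$. ∎

## 6. Open questions

1. The number $\max_k\kappa_{n,k}$ grows faster than every polynomial in $n$ and is at most $2^n$. Is its growth exponential?

2. For $t\ge2$, the bounds in Theorem 5.5 differ by the factor $t!$. What is the correct constant, and what is the order of $\kappa_{n,2t+1}$?

3. Theorem 3.2 is qualitative. Under what assumptions does a small error in (1) for all subfamilies with at most $\kappa(\mathcal L)$ members give a small error for the whole family?
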